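\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\egaldef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The price of local bandwidth sharing\\ in a star-shaped network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a symmetrical star-shaped network with Poisson arrivals and exponential volumes, call a policy \emph{local} if each link divides its bandwidth according to its own arrivals and departures, and each connection receives the smaller of its two shares. The ``min'' policy is the simplest example. Letting first the number of links tend to infinity and then the load $\rho$ tend to $1$, we prove that every local policy keeps on average at least $(\frac{2}{9\pi}-o(1))(1-\rho)^{-2}$ connections per link. We construct one which keeps $(\frac1\pi+o(1))(1-\rho)^{-2}$, about $2.4$ times fewer than the mean field prediction for the min policy, and we show that $\frac1\pi$ is the best constant among monotone local policies. No chaos propagation hypothesis is made.
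\end{abstract}

\section{Model description}

The network has $n$ inbound and $n$ outbound links, each of bandwidth $1$, and we put $N=2n$. A route is a pair $(i,j)$ formed of an inbound and an outbound link. Connections arrive on each route as a Poisson process of intensity $\rho/n$, where $\rho<1$. Their volumes are independent, exponential with mean $1$, and unknown to the links. Each connection also carries an independent label, uniform on $[0,1]$, and is identified by its route, its arrival time and its label. Let $\CC_k(t)$ be the set of connections present on link $k$ at time $t$, and $X_k(t)$ their number. The network starts empty.

Under the min policy of Massouli\'e and Roberts, link $k$ offers $1/X_k$ to each of its connections, and a connection uses the smaller of its two offers. The links exchange no message, so the unused part of an offer is lost. Fayolle and Lasgouttes~\cite{FL} analysed the mean field equations of this policy, derived heuristically in~\cite{FFLMR}. They found that, near $\rho=1$, the mean number of connections per link is
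\begin{equation}\label{eq.min}
 \bar\alpha\approx\frac{1}{A(1-\rho)^2},\qquad A\approx1.30 .
\end{equation}
A central controller does much better. The store-and-forward allocation (see \cite{BP} and \cite[Section~4]{SWZ}) keeps $N\rho/(1-\rho)$ connections in the network, that is $2\rho/(1-\rho)$ on each link. We ask how far~(\ref{eq.min}) can be improved when the links choose their offers freely, but still do not communicate.

A \emph{local policy} consists of one measurable rule for each link $k$, defined for all possible histories. The rule gives offers
\[
 b^k_f(t)\ge0,\quad f\in\CC_k(t-),\qquad \sum_f b^k_f(t)\le1,
\]
as functions of $t$, of the history $(\CC_k(u),\,u<t)$, and of a random seed which is common to all links and independent of the traffic. A connection $f$ on route $(i,j)$ is served, and hence leaves, at rate
\[
 b^i_f(t)\wedge b^j_f(t).
\]
The rules may depend on $k$, $N$ and $\rho$. Thus the links have unlimited memory, a common clock and common randomness. They may even try to signal to one another by delaying departures.

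The policy is \emph{monotone} if more competition never increases an offer: for each value of the seed, if $\CC_k(u)\subset\tilde\CC_k(u)$ for all $u<t$, then $b^k_f(t)\ge\tilde b^k_f(t)$ for all $f\in\CC_k(t-)$. Equal shares, service in order of arrival or in reverse order, fixed priorities and rate caps all give monotone policies.

The cost of a policy is
\[
 \bar\alpha^{(N)}\egaldef\limsup_{t\to\infty}\frac1t\int_0^t\bar X(u)\,du,
 \qquad\text{where}\quad \bar X(t)\egaldef\frac1N\sum_k\EE X_k(t).
\]
Let $m_N(\rho)$ be its infimum over all local policies, and $m_N^*(\rho)\ge m_N(\rho)$ its infimum over the monotone ones. Theorems~\ref{th.lower} and~\ref{th.upper} show that, when $N\to\infty$ and then $\rho\to1$,
\begin{gather}
 \frac{2}{9\pi}-o(1)\;\le\;(1-\rho)^2m_N(\rho)\;\le\;\frac1\pi+o(1),\label{eq.main1}\\
 (1-\rho)^2m^*_N(\rho)=\frac1\pi+o(1).\label{eq.main2}
\end{gather}
So no local policy improves the exponent in~(\ref{eq.min}). The constant $A$ can be replaced by $\pi$, and by no larger number within the monotone class. We do not determine the best constant for non-monotone policies.

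Earlier rigorous work on the min policy concerns its ergodicity~\cite{FFLMR} and its large deviations~\cite{DF}. The closest lower bound that we know is due to Neely, Modiano and Cheng~\cite{NMC}: in a packet switch, schedules which ignore the queues altogether have a delay growing linearly with the number of ports. Gamarnik, Tsitsiklis and Zubeldia~\cite{GTZ} bound the delay of load balancing under limits on memory and messages. In the present problem each link sees its own queue, the cost can be kept bounded in $N$, and the lack of communication shows in the dependence on $\rho$.

Throughout, $\eps\egaldef1-\rho$. Standard facts on point processes can be found in~\cite{Bre,LP}.

\section{The two ends of a typical connection}\label{sec.tag}

In this section $\rho$ is fixed, together with a time constant $\tau>0$ and a horizon $H>0$. The aim is to show that the two links of a new connection behave almost independently for as long as it is held in the network.

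A \emph{clock} is a Poisson process of unit intensity on $\mathbb{R}_+\times[0,1]$. Give independent clocks $\Pi_f$ to the connections and $\Pi_k$ to the links. A point $(t,u)$ of $\Pi_f$, with $f\in\CC_k(t-)$ and $u\le b_f^k(t)$, is an \emph{attempt} of link $k$ on $f$. A connection leaves at the first point which is an attempt of both its links. A point $(t,u)$ of $\Pi_k$ with $u\le1-\sum_fb^k_f(t)$ also counts as an attempt of $k$, and has no effect.

The arrivals $\mathcal A_k$ and the attempts $\mathcal P_k$ of link $k$ have constant intensities $\rho$ and $1$, and no common jumps. Whatever the policy, they are therefore independent Poisson processes.

We first choose a time window and neutralize its most crowded links. The window is always relabelled $[0,H]$, and $\mathcal F_0$ is the $\sigma$-field generated by the seed and by the history of the network before the window. Given a number $d$, a \emph{hub} is a link with $X_k(0)>d$.

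\begin{lemma}\label{lem.window}
Let $m,\eta>0$. There is a number $d=d(m,\eta,H)$ such that any local policy with $\bar\alpha^{(N)}\le m$ has a window with the following properties. The expected proportion of hubs is at most $\eta$ and, if all the offers of the hubs in the window are replaced by $0$, then
\[
 \frac1H\int_0^H\bar X(t)\,dt\le m+2 .
\]
\end{lemma}

\begin{proof}
Under the original policy, the average of $\bar X$ over some window is at most $m+1$. Departures from a link have rate at most $1$, so $\bar X(0)\le m+1+H$. The expected proportion of hubs is then at most $\eta_d=(m+1+H)/d$.

Run the original and the modified policy with the same arrivals and clocks. Mark the hubs, and mark any other link as soon as its two histories differ. A new mark requires a departure, in one of the two systems, from a link which is already marked. So each marked link creates marks at rate at most $2$, and the expected proportion of marked links stays below $e^{2H}\eta_d$. The total departure rates of the two systems differ by at most the number of marked links. Hence $\bar X(t)$ changes by at most $2He^{2H}\eta_d$, and it suffices to take $d$ large.
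\end{proof}

From now on, in this section and the next, we work in this window with the modified policy. Put $h=\tau^{-1/2}$, and measure the recent congestion of link $k$ by
\begin{equation}\label{eq.Z}
 Z_k(t)\egaldef e^{-t/\tau}Z_k(0)
   +h\int_{(0,t)}e^{-(t-u)/\tau}\bigl(d\mathcal A_k(u)-d\mathcal P_k(u)\bigr).
\end{equation}
The $Z_k(0)$ are drawn independently of everything else from the stationary law of this process, whose distribution function is denoted by $F$. Then $Z_k$ is predictable, and $Z_k(t)$ has law $F$ for every $t$ and every policy.

Now add a connection $f_0$ with uniform route $(i,j)$, uniform arrival time $s\in[0,H]$ and uniform label. Let $\GG$ be generated by $\mathcal F_0$ and these three variables. We use two systems, which share all the other arrivals and clocks.
\begin{itemize}
\item In the \emph{tagged system}, $f_0$ is an ordinary connection, with clock $\Pi_{f_0}$.
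\item In the \emph{auxiliary system}, $f_0$ never leaves. The attempts of $i$ and $j$ on $f_0$ are read from two further independent clocks $\Pi'_i$ and $\Pi'_j$, and have no effect.
\end{itemize}
The histories of the two systems agree until $f_0$ leaves the first one. The second one is independent of $\Pi_{f_0}$.

For $k\in\{i,j\}$, the following objects refer to the auxiliary system. The offer of $k$ to $f_0$ is $b^k(t)$. The process~(\ref{eq.Z}), computed without the arrival of $f_0$ but with all the attempts of $k$, is $Y^k(t)$. Finally, $\omega^k$ consists of $Z_k(0)$ and of the history and the attempts of $k$ in the window. Given $\GG$, the variable $\omega^k$ determines $b^k$ and $Y^k$, and $Y^k(t)$ has law $F$ for every $t$.

\begin{lemma}\label{lem.indep}
Let $\Gamma=(1+d+H)e^{(d+H)H}$. The total variation distance between the law of $(\omega^i,\omega^j)$ given $\GG$ and the product of its marginals has expectation at most $2\eta+2\Gamma^2/n$.
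\end{lemma}

\begin{proof}
We use a backward exploration, in the spirit of the interaction graphs of Graham and M\'el\'eard~\cite{GM}. The probability that $i$ or $j$ is a hub is at most $2\eta$, and we exclude this case.

Given $\GG$, the auxiliary system is driven by a family $\Xi$ of independent blocks. The block of a route contains its arrivals and the clocks of all its connections, $f_0$ excepted. The block of a link $k$ contains $\Pi_k$, $\Pi_k'$ and $Z_k(0)$. Say that a block is \emph{attached} to a set $B$ of links if it belongs to a link of $B$ or to a route with an end in $B$.

Consider the multigraph whose vertices are the links other than hubs, and whose edges are the connections between them, $f_0$ excepted, which are present at time $0$ or arrive in the window. Start from $\{i\}$ at time $H$ and run time backwards. Whenever the clock of an edge joining the current set to another link has a point, add that link. Let $B_i$ be the set obtained at time $0$, and $B_i^+$ the union of $B_i$ and its neighbours.

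The event $\{B_i=B\}$ depends only on the blocks attached to $B$. On this event, the same blocks determine $\omega^i$. To see this, replay the explored points forwards: at each of them the histories of both ends are known, and connections to hubs never leave.

If $k\in B_i^+$, there is a self-avoiding path from $k$ to $i$ whose edges, except perhaps the first, have clock points at increasing times. The expected number of self-avoiding paths of length $r$ from $k$ is at most $(d+H)^r$. The probability that $r$ given clocks have points in a given order is at most $H^r/r!$. Therefore $\sum_i\PP(k\in B_i^+\mid\mathcal F_0)\le\Gamma$ for every $k$.

Let $\tilde\Xi$ be an independent copy of $\Xi$, and explore it from $j$ to obtain $\tilde B_j$. Averaging over $(i,j)$,
\[
 \PP\bigl(B_i^+\cap\tilde B_j^+\ne\emptyset\bigr)\le N\Gamma^2/n^2=2\Gamma^2/n .
\]
Form $\Xi^*$ by taking the blocks attached to $B_i$ from $\Xi$ and all the others from $\tilde\Xi$. It has the law of $\Xi$, and $\omega^i(\Xi^*)=\omega^i(\Xi)$. If $B_i^+$ and $\tilde B_j^+$ are disjoint, the blocks of the routes between $B_i$ and $\tilde B_j$ are empty in both copies. Then $\Xi^*$ and $\tilde\Xi$ agree on all blocks attached to $\tilde B_j$, so that $\omega^j(\Xi^*)=\omega^j(\tilde\Xi)$. This is the required coupling.
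\end{proof}

The next lemma is the only place where the lower bound uses monotonicity. It says that a link which has made low offers is likely to be congested.

\begin{lemma}\label{lem.harris}
Assume that the policy is monotone, and let $k\in\{i,j\}$. Fix times $s<t_1<\dots<t_\ell\le H$ and numbers $u_1,\dots,u_{\ell-1},y$. If $G=\{b^k(t_p)<u_p\text{ for all }p<\ell\}$, then
\[
 \PP\bigl(G,\ Y^k(t_\ell)\le y\mid\GG\bigr)\le\PP(G\mid\GG)\,F(y).
\]
\end{lemma}

\begin{proof}
This is a form of Harris' inequality~\cite{Har}. Condition on $\GG$. The \emph{record} $\gamma_t$ of the auxiliary system consists of $Y^k(0)$ and of the following events up to time $t$: all arrivals, all departures, and the attempts of $k$ which cause no departure. These events occur at rates determined by the record, with a bounded total. For two records at time $t$, write $\gamma\le\tilde\gamma$ if $Y^k(t+)\le\tilde Y^k(t+)$ and if, at all times up to $t$, each connection present in $\gamma$ is present in $\tilde\gamma$.

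Two ordered records can be continued so as to remain ordered. Use the same arrivals. By monotonicity, a connection present in both has departure rates $r\ge\tilde r$; let it leave both systems together at rate $\tilde r$. The remaining attempts of $k$ have the same total rate in the two systems, namely $1$ minus the rate of joint departures from $k$. Make them simultaneous, each system drawing the outcome according to its own remaining rates. All other departures occur in one system only. A connection present in both systems never leaves the larger one alone, and $Y^k$, $\tilde Y^k$ have the same jumps. So the order is preserved.

The indicators of $G$ and of $\{Y^k(t_\ell)>y\}$ are nondecreasing functions of the record at time $t_\ell$. By the coupling, their conditional expectations $g_1(t,\gamma_t)$ and $g_2(t,\gamma_t)$ are nondecreasing in $\gamma_t$. An arrival makes the record larger, and any other event makes it smaller. Hence the jumps of these two martingales never have opposite signs.

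Bounded martingales of a marked point process are compensated sums of their jumps. The covariance of the two indicators given $Y^k(0)$ is thus the expected sum of the products of the jumps, which is nonnegative. Since $G$ is independent of $Y^k(0)$, the unconditional covariance is nonnegative too.
\end{proof}

\section{On the lower bound around $\rho=1$}\label{sec.lower}

The idea is to compare two views of the congestion of a link. At its attempts, the link sees the law $F$. A connection sees in addition its own contribution, which will turn out to be at least about $h$ if its mean sojourn time is at most $\tau$. To reconcile the two views, connections must be served preferably when the rest of the congestion is low. The two ends cannot both arrange this without a fraction of order $h$ of their attempts failing, and only a fraction $\eps$ may fail.

Fix $c>0$ and set
\[
 \tau=c\,\eps^{-2},\qquad h=\eps/\sqrt c,\qquad H=4\tau\eps^{-4},\qquad L=\lceil\eps^{-1/2}\rceil .
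\]
Write $\av\psi=\int\psi\,dF$.

\begin{lemma}\label{lem.F}
As $\eps\to0$, $F$ converges to the normal law with mean $-\sqrt c$ and variance $1$. The derivatives $F'$ and $F''$ exist and are bounded uniformly for small $\eps$, and $\av{F'}\to1/(2\sqrt\pi)$.
\end{lemma}

\begin{proof}
The characteristic function of $F$ satisfies
\[
 \log\hat F(\xi)=-(1+\rho)\tau\int_0^{h\xi}\frac{1-\cos x}{x}\,dx
   -\mathrm{i}\,\eps\tau\int_0^{h\xi}\frac{\sin x}{x}\,dx
 \longrightarrow-\frac{\xi^2}2-\mathrm{i}\sqrt c\,\xi .
\]
The first integral is at least $c_0\log(1+h^2\xi^2)$ for an absolute constant $c_0>0$, as one sees by comparing the two functions at $0$ and at infinity. When $c_0\tau\ge2$, this gives
\[
 |\hat F(\xi)|\le(1+\xi^2/\tau)^{-c_0\tau}\le(1+c_0\xi^2/2)^{-2}.
\]
Fourier inversion bounds $F'$ and $F''$. Dominated convergence gives the limit of $\av{F'}=\frac1{2\pi}\int|\hat F|^2$.
\end{proof}

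In the next three lemmas, $\eps$ is small and we are given a local policy such that
\begin{equation}\label{eq.hyp}
 \bar\alpha^{(N)}\le\rho\tau-2 .
\end{equation}
We apply Section~\ref{sec.tag} with $m=\rho\tau-2$ and $\eta=\eps^2/4$, and assume $n\ge4\Gamma^2\eps^{-2}$. By Lemma~\ref{lem.indep}, changing $(\omega^i,\omega^j)$ on an event of probability at most $\eps^2$ makes its components independent given $\GG$. The conditional marginals, and the independence from $\Pi_{f_0}$, are preserved. We call this operation \emph{decoupling}. The constants in $\mathcal O(\cdot)$ will not depend on $N$ or on the policy.

For $k\in\{i,j\}$, let $\sigma^k_1<\sigma^k_2<\cdots$ be the times in $(s,H]$ of the points of $\Pi_{f_0}$ lying under $b^k$. Put $\sigma^k=\sigma_1^k$, or $\sigma^k=H$ if there is no such point. Let $\kappa$ be the time of the first point lying under both $b^i$ and $b^j$, or $\kappa=\infty$ if there is none in $(s,H]$. Let $\nu^k$ be the number of the $\sigma^k_\ell$ which do not exceed $\kappa$. In the tagged system, $f_0$ leaves at time $\kappa$ when this is finite, and $k$ makes $\nu^k$ attempts on it during the window.

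\begin{lemma}\label{lem.palm}
One has $\EE(\kappa\wedge H-s)\le\tau$ and $\PP(\kappa=\infty)\le\eps^2$. For $k\in\{i,j\}$ and any measurable $\psi\ge0$, the tagged system satisfies
\begin{equation}\label{eq.palm}
 \EE\sum_{\ell\le\nu^k}\psi\bigl(Z_k(\sigma_\ell^k)\bigr)\le\frac{\av\psi}{\rho}.
\end{equation}
Moreover,
\begin{equation}\label{eq.waste}
 \EE(\nu^k-1)^+\le\eps+\mathcal O(\eps^2),\qquad
 \PP(\nu^k>L)=\mathcal O(\eps^{3/2}).
\end{equation}
\end{lemma}

\begin{proof}
By Mecke's formula, the expectation of a sum over the connections born in the window is $\rho nH$ times the expectation of the corresponding term for $f_0$ in the tagged system.

The expected total time spent in the window by these connections is at most $n\int_0^H\bar X\le nH\rho\tau$. This gives the first claim. It follows that, for any $a>0$,
\[
 \PP(\kappa=\infty)\le\PP(H-s\le a)+\PP(\kappa\wedge H-s>a)\le a/H+\tau/a ,
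\]
and the right-hand side is $\eps^2$ for $a=\sqrt{\tau H}$.

Since $Z$ is predictable, the expected sum of $\psi(Z)$ over all the attempts of the inbound links is $nH\av\psi$, and likewise for the outbound links. This gives~(\ref{eq.palm}). Taking $\psi=1$, we get
\[
 \EE(\nu^k-1)^+=\EE\nu^k-1+\PP(\nu^k=0)\le\eps/\rho+\eps^2,
\]
and Markov's inequality completes~(\ref{eq.waste}).
\end{proof}

The mean contribution of $f_0$ to the congestion of link $k$ will be $h\bar D^k$, where
\[
 \bar D^k(t)\egaldef e^{-(t-s)/\tau}+\int_s^te^{-(t-u)/\tau}b^k(u)\,du .
\]
The constant offer $b^k=1/\tau$ gives $\bar D^k\equiv1$. No other way of spreading the service over time does significantly better.

\begin{lemma}\label{lem.D}
For $k\in\{i,j\}$, $\EE\bar D^k(\sigma^k)\ge1-\eps^2$.
\end{lemma}

\begin{proof}
Drop the index $k$. We have $\bar D(s)=1$ and $(\log\bar D)'=b/\bar D-1/\tau$ almost everywhere. Given $s$ and $b$, the variable $\sigma$ has hazard rate $b$ before time $H$. So $\EE\int_s^\sigma b/\bar D=\EE[\ind{\sigma<H}/\bar D(\sigma)]$, and
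\[
 \EE\Bigl[\log\bar D(\sigma)-\frac{\ind{\sigma<H}}{\bar D(\sigma)}\Bigr]
 =-\frac{\EE(\sigma-s)}\tau\ge-1 .
\]
By concavity, $\log x-1/x\le2x-3$, and also $\log x\le2x-1$. The left-hand side is therefore at most $2\EE\bar D(\sigma)-3+2\PP(\sigma=H)$. Finally, $\PP(\sigma=H)\le\eps^2$.
\end{proof}

\begin{lemma}\label{lem.bias}
Let $\psi:\mathbb R\to[0,1]$ be nondecreasing, with $\psi'$ and $\psi''$ bounded independently of $\eps$. For $k\in\{i,j\}$,
\[
 J^k(\psi)\egaldef\EE\sum_{\ell\le\nu^k\wedge L}\psi\bigl(Y^k(\sigma^k_\ell)\bigr)
 \le(1+\eps)\av\psi-h\av{\psi'}+\mathcal O(\eps^{3/2}).
\]
\end{lemma}

\begin{proof}
Take $k=i$, the other case being symmetrical. For $t>s$, let
\[
 D(t)=e^{-(t-s)/\tau}+\sum_ue^{-(t-u)/\tau},\qquad Y^\circ(t)=Y^i(t)+hD(t),
\]
where $u$ runs over the times in $(s,t)$ of the attempts of $i$ on $f_0$ in the auxiliary system. The process $Y^\circ$ counts the arrival of $f_0$ and no attempt on it, so it does not depend on $\Pi_i'$. In the tagged system, for $\ell\le\nu^i$,
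\[
 Z_i(\sigma^i_\ell)=Y^\circ(\sigma^i_\ell)-h\sum_{p<\ell}e^{-(\sigma^i_\ell-\sigma^i_p)/\tau}.
\]
This equals $Y^\circ(\sigma^i)$ for $\ell=1$, and is at least $Y^i(\sigma_\ell^i)-hL$ for $2\le\ell\le L$. Now $hL\,\EE(\nu^i-1)^+=\mathcal O(\eps^{3/2})$ and $\PP(\nu^i=0)\le\eps^2$. Hence~(\ref{eq.palm}) yields
\begin{equation}\label{eq.J}
 J^i(\psi)\le(1+\eps)\av\psi
 -\EE\bigl[\psi(Y^\circ(\sigma^i))-\psi(Y^i(\sigma^i))\bigr]+\mathcal O(\eps^{3/2}).
\end{equation}

Given everything except $\Pi'_i$, the variable $D(\sigma^i)$ has mean $\bar D^i(\sigma^i)$, and is at most $1$ plus a Poisson variable with mean $\int_s^{\sigma^i}b^i$. This integral is stochastically smaller than an exponential variable with mean $1$. So $D(\sigma^i)$ and $\bar D^i(\sigma^i)$ have bounded second moments, and so has $\bar D^j(\sigma^j)$. Expand $\psi$ around $Y^\circ(\sigma^i)$ and integrate over $\Pi'_i$. The expectation in~(\ref{eq.J}) becomes
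\begin{equation}\label{eq.taylor}
 h\,\EE\bigl[\psi'(Y^\circ(\sigma^i))\bar D^i(\sigma^i)\bigr]+\mathcal O(h^2)
 =h\,\EE\bigl[\psi'(Y^i(\sigma^i))\bar D^i(\sigma^i)\bigr]+\mathcal O(h^2).
\end{equation}

We now replace $(\sigma^i,\bar D^i)$ by $(\sigma^j,\bar D^j)$. The two times differ exactly when the first point of $\Pi_{f_0}$ under $b^i\vee b^j$ is not under $b^i\wedge b^j$. Thus
\begin{align*}
 \EE\int_s^{\sigma^i\wedge\sigma^j}|b^i-b^j|&=\PP(\sigma^i\ne\sigma^j)\\
 &\le\PP(\nu^i\ge2)+\PP(\nu^j\ge2)+\PP(\kappa=\infty)=\mathcal O(\eps).
\end{align*}
On $\{\sigma^i=\sigma^j\}$, the integral on the left bounds $|\bar D^i(\sigma^i)-\bar D^j(\sigma^j)|$. On the complement we use the Cauchy--Schwarz inequality. This gives
\[
 \EE\bigl[\psi'(Y^i(\sigma^i))\bar D^i(\sigma^i)\bigr]
 =\EE\bigl[\psi'(Y^i(\sigma^j))\bar D^j(\sigma^j)\bigr]+\mathcal O(\eps^{1/2}).
\]
Decoupling changes the last expectation by $\mathcal O(\eps)$, again by Cauchy--Schwarz. After decoupling, $Y^i(\sigma^j)$ has law $F$ given $(\GG,\omega^j,\Pi_{f_0})$, so the expectation equals $\av{\psi'}\,\EE\bar D^j(\sigma^j)$. By Lemma~\ref{lem.D}, the quantity~(\ref{eq.taylor}) is at least $h\av{\psi'}-\mathcal O(\eps^{3/2})$.
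\end{proof}

\begin{theo}\label{th.lower}
The optimal costs of local policies and of monotone local policies satisfy
\begin{align*}
 \liminf_{\rho\to1}\,\liminf_{N\to\infty}\,(1-\rho)^2m_N(\rho)&\ge\frac2{9\pi},\\
 \liminf_{\rho\to1}\,\liminf_{N\to\infty}\,(1-\rho)^2m^*_N(\rho)&\ge\frac1\pi .
\end{align*}
\end{theo}

\begin{proof}
Let $c$ be any number larger than the left-hand side under consideration. Along a sequence $\eps\to0$, there are arbitrarily large $N$ and policies of the relevant class which satisfy~(\ref{eq.hyp}). The preceding lemmas apply, and it remains to bound $J^k$ from below.

\medskip\noindent\emph{Arbitrary local policies.}
Fix a function $\psi$ as in Lemma~\ref{lem.bias}. If $\kappa<\infty$, $\nu^j=1$ and $\nu^i\le L$, then $\sigma^j=\kappa$ is one of the times which appear in $J^i(\psi)$. By Lemma~\ref{lem.palm} and decoupling,
\[
 J^i(\psi)\ge\EE\psi(Y^i(\sigma^j))-\eps-\mathcal O(\eps^{3/2})
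 \ge\av\psi-\eps-\mathcal O(\eps^{3/2}).
\]
Comparing with Lemma~\ref{lem.bias} and dividing by $\eps$, we get
\[
 c^{-1/2}\av{\psi'}\le1+\av\psi+\mathcal O(\eps^{1/2}).
\]
Let $\eps\to0$, and then let $\psi$ approach the indicator of $(-\sqrt c,\infty)$. By Lemma~\ref{lem.F}, $(2\pi c)^{-1/2}\le3/2$, that is $c\ge2/(9\pi)$.

\medskip\noindent\emph{Monotone local policies.}
If $\kappa<\infty$, then $\kappa=\sigma^i_{\nu^i}=\sigma^j_{\nu^j}$, and one of $Y^i(\kappa)$, $Y^j(\kappa)$ is at least as large as the other. By Lemma~\ref{lem.palm},
\begin{multline}\label{eq.cover}
 1-\mathcal O(\eps^{3/2})\le
 \sum_{\ell\le L}\PP\bigl(\ell\le\nu^i,\ Y^j(\sigma^i_\ell)\le Y^i(\sigma^i_\ell)\bigr)\\
 +\sum_{\ell\le L}\PP\bigl(\ell\le\nu^j,\ Y^i(\sigma^j_\ell)\le Y^j(\sigma^j_\ell)\bigr).
\end{multline}
Take a term of the first sum, decouple, and condition on $(\GG,\omega^i,\Pi_{f_0})$. This fixes $Y^i$ and the points $(\sigma_p^i,u_p)$ of $\Pi_{f_0}$ under $b^i$. If there are fewer than $\ell$ such points, the event $\{\ell\le\nu^i\}$ is empty. Otherwise it is the event that $b^j(\sigma^i_p)<u_p$ for all $p<\ell$, and Lemma~\ref{lem.harris} applies. Undoing the decoupling, we see that the term is at most
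\[
 \EE\bigl[\ind{\ell\le\nu^i}F(Y^i(\sigma^i_\ell))\bigr]+2\eps^2 .
\]
The right-hand side of~(\ref{eq.cover}) is therefore at most $J^i(F)+J^j(F)+4L\eps^2$. By Lemma~\ref{lem.F}, we may take $\psi=F$ in Lemma~\ref{lem.bias}. As $\av F=1/2$,
\[
 1\le1+\eps-2h\av{F'}+\mathcal O(\eps^{3/2}).
\]
Dividing by $\eps$ and passing to the limit gives $(\pi c)^{-1/2}\le1$, that is $c\ge1/\pi$.
\end{proof}

\section{A policy with constant $1/\pi$}

Lemma~\ref{lem.D} suggests serving almost all connections at one fixed rate $1/M$, on which the two ends agree in advance. The bandwidth that they leave free on a link is roughly normal with variance $1/M$. It will be offered to a small class of connections, which use the smaller of two such leftovers. The mean loss is then about $1/\sqrt{\pi M}$, and it must stay below $\eps$.

Fix $0<\theta<1/3$ and set
\[
 M=\frac1{\pi(1-3\theta)^2\eps^2},\qquad w=\theta\eps,\qquad
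 \delta=\eps^{1/2},\qquad K=\eps^{-7/4},\qquad T=\eps^{-5}.
\]
Cut time into frames of length $T$. A connection born before the current frame is \emph{old}. Any other connection is \emph{elastic} if its label is at most $\delta$, and \emph{rigid} otherwise. When link $k$ has $O_k$ old, $R_k$ rigid and $Q_k$ elastic connections, it offers to each of them, respectively,
\begin{equation}\label{eq.policy}
 \frac w{O_k},\qquad
 \frac1M\wedge\frac{1-w}{R_k},\qquad
 \frac{(1-w-R_k/M)^+}{K\vee Q_k}.
\end{equation}
The offers add up to at most $1$, and the policy is local and monotone. In each frame, the rigid and elastic connections start from the empty state and evolve independently of the old ones. So we first study one frame $[0,T]$. In this section, $\eps$ is small enough in terms of $\theta$, and constants may depend on $\theta$.

We compare the frame with a \emph{reference system} which has the same arrivals and clocks, and whose counts are denoted by $\hat R_k$ and $\hat Q_k$. In this system a rigid connection is always served at rate $1/M$. An elastic connection on route $(i,j)$ is served at rate $S_{ij}/K$, where
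\[
 S_{ij}\egaldef\Bigl(1-w-\frac{3+(\hat R_i\vee\hat R_j)}M\Bigr)^+ .
\]
Link $k$ is \emph{overloaded} if, at some time in the frame, $\hat R_k>(1-w)M-3$ or $\hat Q_k>K-3$.

\begin{lemma}\label{lem.ref}
For all $N$, a given link is overloaded with probability at most $q\egaldef2T\exp(-\theta\eps^{-1/8}/3)$.
\end{lemma}

\begin{proof}
Fix $t\le T$. The variable $\hat R_k(t)$ is Poisson with mean at most $\rho(1-\delta)M$. This is below $(1-w)M-4$ by at least $\delta M/2$, so Chernoff's bound gives, for some $c_1>0$,
\begin{equation}\label{eq.Rtail}
 \PP\bigl(\hat R_k(t)>(1-w)M-4\bigr)\le e^{-c_1/\eps}.
\end{equation}

Next, $\hat R_i(t)-\hat R_j(t)$ is the difference of two independent Poisson variables with a common mean at most $M$. The expectation of its modulus increases with this mean, by Jensen's inequality. By the central limit theorem it is at most $(2+o(1))\sqrt{M/\pi}$. Since $2(x\vee y)=x+y+|x-y|$,
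\[
 \EE S_{ij}(t)\ge1-w-\frac3M-\rho(1-\delta)-\frac{1+o(1)}{\sqrt{\pi M}}
 \ge\mu\egaldef\delta+\theta\eps .
\]

For $0\le a\le t$, put $I_{ij}(a)=\int_{t-a}^tS_{ij}(u)\,du$. This is a function of the rigid connections through $i$ or $j$. They arrive at rate at most $2$, with lifetimes $Mx$, where $x$ is exponential with mean $1$. Adding one of them decreases $I_{ij}(a)$ by an amount in $[0,x]$, and has no effect unless it arrives in $[t-a-Mx,t]$.

Reveal these connections, with their lifetimes, in order of arrival. The Doob martingale of $-I_{ij}(a)$ is a compensated sum of jumps which obey the same bounds. Its exponential supermartingale gives the usual Poisson concentration estimate (compare~\cite{Wu}): for $0\le\lambda\le1/2$,
\begin{align*}
 \log\EE e^{-\lambda I_{ij}(a)}
 &\le-\lambda\mu a+2\int_0^\infty(a+Mx)(e^{\lambda x}-1-\lambda x)e^{-x}dx\\
 &\le-\lambda\mu a+C\lambda^2(a+M),
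\end{align*}
where $C$ is an absolute constant.

Given the rigid connections, $\hat Q_i(t)$ is Poisson with mean
\[
 \Lambda=\frac{\rho\delta}n\sum_j\int_0^te^{-I_{ij}(a)/K}da .
\]
Let $p=\lceil\eps^{-5/8}\rceil$, so that $p/K=\mathcal O(\eps^{9/8})$ and $pM/K^2=\mathcal O(\eps^{7/8})$. Minkowski's inequality and the estimate above, with $\lambda=p/K$, yield
\[
 \|\Lambda\|_p\le\frac{\delta K}{\mu-Cp/K}\,e^{CpM/K^2}
 \le K\Bigl(1-\frac{\theta\sqrt\eps}2\Bigr).
\]
The $p$-th factorial moment of $\hat Q_i(t)$ is $\EE\Lambda^p$. Hence
\begin{equation}\label{eq.Qtail}
 \PP\bigl(\hat Q_i(t)>K-4\bigr)\le\Bigl(\frac{\|\Lambda\|_p}{K-4-p}\Bigr)^p
 \le\exp(-\theta\eps^{-1/8}/3),
\end{equation}
and the same holds for outbound links.

A link can become overloaded only if an arrival finds it in the situation of~(\ref{eq.Rtail}) or~(\ref{eq.Qtail}). The expected number of such arrivals is at most $T$ times the sum of the two bounds, which is at most $q$.
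\end{proof}

In the real system an overloaded link delays its neighbours, which may delay theirs. The next lemma shows that this does not spread, by a counting argument familiar from bootstrap percolation.

\begin{lemma}\label{lem.young}
For $N$ large enough in terms of $\eps$ and $\theta$, and for all $k$ and $t<T$,
\[
 \|R_k(t)+Q_k(t)\|_2\le M+K+1 .
\]
\end{lemma}

\begin{proof}
Let $B_0$ be the set of overloaded links. Enlarge it by adding, one at a time, any link joined to the current set by at least four connections born in the frame. Call $B$ the final set.

We claim that a connection with both ends outside $B$ leaves no later than in the reference system. As long as this has been true, every $k\notin B$ satisfies
\[
 R_k\le\hat R_k+3\le(1-w)M,\qquad Q_k\le\hat Q_k+3\le K .
\]
By~(\ref{eq.policy}), its offers are then at least the reference rates, and the claim follows by induction over the clock points. Consequently
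\begin{equation}\label{eq.young}
 R_k(t)+Q_k(t)\le M+K+\mathcal A_k(T)\ind{k\in B},
\end{equation}
where $\mathcal A_k(T)$, the number of arrivals at $k$ in the frame, is Poisson with mean $\rho T$.

The number of connections born in the frame with both ends in a given set of $r$ links is Poisson with mean at most $Tr^2/(4n)$. So the probability that some set of $r\le n/(2T^2)$ links spans $2r$ connections or more is at most
\[
 \sum_{1\le r\le n/(2T^2)}\Bigl(\frac{2en}r\Bigr)^r\Bigl(\frac{eTr}{8n}\Bigr)^{2r}
 \le\sum_{1\le r\le n/(2T^2)}\Bigl(\frac{T^2r}n\Bigr)^r .
\]
This tends to $0$ as $n\to\infty$, by dominated convergence. By Lemma~\ref{lem.ref}, $|B_0|>n/(4T^2)$ has probability at most $8T^2q$.

Outside these two events, $|B|\le2|B_0|$. Otherwise $B_0$ would be nonempty, and the enlargement would pass through a set of $r=2|B_0|$ links spanning at least $4|B_0|=2r$ connections. By symmetry of the links,
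\[
 \limsup_{N\to\infty}\PP(k\in B)\le2q+8T^2q .
\]
The last term of~(\ref{eq.young}) has $L^2$ norm at most $\|\mathcal A_k(T)\|_4\,\PP(k\in B)^{1/4}$. Since $q$ decays faster than any power of $\eps$, this is at most $1$ for large $N$.
\end{proof}

\begin{theo}\label{th.upper}
For each $0<\theta<1/3$, the monotone local policy~(\ref{eq.policy}) satisfies
\[
 \limsup_{N\to\infty}\bar\alpha^{(N)}\le\frac1{\pi(1-3\theta)^2(1-\rho)^2}
 +\mathcal O\bigl((1-\rho)^{-7/4}\bigr)\qquad\text{as }\rho\to1 .
\]
Consequently, $\limsup_{\rho\to1}\limsup_{N\to\infty}(1-\rho)^2m_N^*(\rho)\le1/\pi$.
\end{theo}

\begin{proof}
By Lemma~\ref{lem.young}, only the old connections remain to be counted. An old connection on route $(i,j)$ leaves at rate $w/(O_i\vee O_j)$. Its departure decreases $\sum_kO_k^2$ by $2O_i+2O_j-2\ge2(O_i\vee O_j)$. Within a frame, the drift of $\sum_kO_k^2$ is therefore at most $-w\sum_kO_k$.

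Let $v_\ell$ be the value of $\EE O_k^2$ at the start of frame $\ell$, and $o_\ell$ the time average of $\EE O_k$ over this frame. Neither depends on $k$. As $O_k$ does not increase within a frame, its expectation just before the end is at most $o_\ell$. It then increases by $R_k+Q_k$, which is independent of it and has $L^2$ norm at most $2M$. Hence
\[
 v_{\ell+1}\le v_\ell-wT\,o_\ell+4M\,o_\ell+4M^2 .
\]
Summing over $\ell$, the long-run average of $o_\ell$ is at most $4M^2/(wT-4M)$. This is $\mathcal O(1)$, since $wT=\theta\eps^{-4}$. Thus $\bar\alpha^{(N)}\le M+K+\mathcal O(1)$ for large $N$. The last assertion follows by letting $\theta\to0$.
\end{proof}

\section{Remarks and complements}

The min policy is local and monotone, so Theorem~\ref{th.lower} applies to it. This gives a lower bound of the order predicted by~(\ref{eq.min}) for the actual network, without the mean field heuristic. We have not proved the value $1/A\approx0.77$ itself, and the ratio $\pi/A\approx2.4$ is a comparison with the prediction of~\cite{FL}.

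The order of the two limits matters. If each link reserves $1/n$ for each of its routes and divides it equally within the route, the policy is local and monotone, and its cost is $n\rho/(1-\rho)$. For fixed $N$, this is of order $(1-\rho)^{-1}$. Our proof of the lower bound needs a very large $N$, through the constant $\Gamma$, and does not locate the size at which the exponent $2$ sets in. Likewise, the parameters of policy~(\ref{eq.policy}) were chosen to keep the proof short, and we make no claim about moderate loads.

Finally, the two sides of~(\ref{eq.main1}) differ by a factor $9/2$. By Lemma~\ref{lem.bias}, formula~(\ref{eq.main2}) would extend to all local policies if the inequality
\[
 J^i(F)+J^j(F)\ge1-o(\eps)
\]
held without monotonicity. The difficulty is that a lightly loaded link may refuse a connection on purpose, so that its survival tells the other end that the link is free. We expect that such signals always cost more bandwidth than they save, but we have not proved it.

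\end{document}
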